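# How Far Do Flows Bound Robust Conditional Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise marginals on a tree give guaranteed bounds on conditional probabilities. Wald and Globerson reduced the calculation of these bounds to maximizing the probability of a product event with one assignment removed. They showed that on a chain the maximum probability of a product event is a maximum flow, and conjectured that the connection to flows extends to other trees.

We determine how far it extends for $n$ variables with $k$ values each. For $k=2$, flows give the exact maximum probability of every product event on every tree. For $k=3$ they lose at most a factor of $2$, and this is tight. From $k=4$ on they lose a power of $n$. The robust conditional probability can then tend to $1$ while the best bound from a flow network of any size, with capacities that are integer combinations of the marginals, tends to $0$. For general $k$ we prove matching upper and lower bounds of $n^{1-\Theta(k^{-2/3})}$ on the loss.

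## 1 Introduction

A prediction $\mathbf y$ for an input $\mathbf x$ is more useful when it comes with a guarantee on $p(\mathbf y\mid\mathbf x)$. Wald and Globerson [14] derive such a guarantee from low order statistics alone, by minimizing $p(\mathbf y\mid \mathbf x)$ over all distributions with given pairwise marginals on a tree. The expensive part is finding how much probability the competing labels can receive. In general this requires a linear program (LP), which is too slow to solve inside a training loop. On a chain, however, probability maximization is a Max-Flow problem, and [14, Section 5.2] conjectures that this connection is not limited to chains.

A small example shows what can go wrong. A three-valued label chooses one of three binary labels to be off, and the other two are on. Each binary label has a feature attached, and the event "label $i$ is on and feature $i$ equals $1$" has a tiny probability $\epsilon$. If all features equal $1$, then two of these three events occur, so this input has probability at most $3\epsilon/2$. A cut in a network behaves like a union bound. It must pay for two of the events in full, and gives $2\epsilon$. Can such losses accumulate over a large tree when each label has only a few values?

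We show that they accumulate without bound exactly when labels may have four or more values. We also determine how the loss depends on the number of values $k$: its exponent approaches $1$ at the rate $k^{-2/3}$. The lower bounds are unconditional. They use the usual architecture of structured prediction, a tree of labels with one binary feature attached to each.

## 2 Problem Setup

Let $Z_1,\dots,Z_n$ be finite-valued variables, comprising both features and labels, and let $G$ be a tree on them, with $n\ge2$. A *cell* is an event $c=\{Z_i=a,\ Z_j=b\}$, where $ij$ is an edge. A vector of marginals $\boldsymbol\mu$ lists the probabilities $\mu(c)$ of all cells under some distribution. The set of all distributions with these marginals is $\mathcal P(\boldsymbol\mu)$. For an event $\mathcal E$, define

$$
\nu(\mathcal E)=\max_{p\in\mathcal P(\boldsymbol\mu)}p(\mathcal E),\qquad
\tau(\mathcal E)=\min\Big\{\sum_{c\in C}\mu(c)\ :\ \mathcal E\subseteq\bigcup_{c\in C}c\Big\}.
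$$

Thus $\tau$ is the least weight of a *cover* of $\mathcal E$ by cells, and $\nu\le\tau$.

For a vector $\boldsymbol\delta$ indexed by cells, write $\delta(\mathbf z)=\sum_{c\ni\mathbf z}\delta(c)$. It is a *fractional cover* of $\mathcal E$ if $\boldsymbol\delta\ge0$ and $\delta(\mathbf z)\ge1$ on $\mathcal E$. By [14, Lemma 5.2],

$$
\nu(\mathcal E)=\min\{\boldsymbol\delta\cdot\boldsymbol\mu:\ \boldsymbol\delta\text{ is a fractional cover of }\mathcal E\}. \tag{1}
$$

A *product event* is a set $U=D_1\times\dots\times D_n$, and its *width* is $\max_i|D_i|$. The main example is $U=\{\mathbf X=\mathbf x\}$, whose width is the largest number of values of a label. For this $U$, let $\mathbf u=(\mathbf x,\mathbf y)$ and $I=\min_{p\in\mathcal P(\boldsymbol\mu)}p(\mathbf u)$. The quantity $I$ has a closed form [4]. When $I>0$, [14, Theorem 4.1] gives the robust conditional probability as

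$$
\rho:=\min_{p\in\mathcal P(\boldsymbol\mu)}p(\mathbf y\mid\mathbf x)=\frac{I}{I+\nu(U\setminus\mathbf u)}. \tag{2}
$$

### 2.1 The Flow Bound Problem

The conjecture in [14] is informal. In the chain construction, each capacity is either a marginal or infinite. We allow a much larger class of networks.

**Definition 1.** Fix $G$, the alphabets and an event $\mathcal E$. A *flow bound* for $\mathcal E$ is a finite source–sink network with two properties.

- Each capacity is infinite, or is an integer linear combination of the entries of $\boldsymbol\mu$ that is nonnegative for all marginals $\boldsymbol\mu$.
- Its maximum flow $\Phi(\boldsymbol\mu)$ is at least $\nu(\mathcal E)$ for all marginals $\boldsymbol\mu$.

Singleton marginals and integer constants are such combinations. The size of the network is unrestricted, and it need not resemble $G$. Even so, the best flow bound has a simple description.

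**Lemma 2.1.** *Every flow bound for $\mathcal E$ satisfies $\Phi(\boldsymbol\mu)\ge\tau(\mathcal E)$ for all $\boldsymbol\mu$. Some flow bound attains equality for all $\boldsymbol\mu$.*

The best guarantee obtained by substituting a flow bound into Eq. (2) is therefore

$$
\rho_{\rm flow}=\frac{I}{I+\tau(U\setminus\mathbf u)}\le\rho .
$$

Let $\Gamma_k(n)$ be the supremum of $\tau(U)/\nu(U)$ over trees with at most $n$ nodes, marginals, and product events of width at most $k$. Let $\Gamma_k^-(n)$ be the corresponding supremum for the events $U\setminus\mathbf u$ with $\mathbf u\in U$. Instances with $\nu=0$, and hence $\tau=0$, are omitted.

The identity of [14] for chains says that $\tau(U)/\nu(U)=1$ there. The quantity $\Gamma_k^-(n)$ bounds the factor by which the odds $\rho/(1-\rho)$ shrink when $\rho$ is replaced by $\rho_{\rm flow}$. Our goal is to determine the growth of $\Gamma_k$ and $\Gamma_k^-$.

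## 3 Related Work

Bounds from overlapping marginals were studied by Rüschendorf [11], with particular attention to series and star-like systems. Dobra and Fienberg [2] give sharp bounds on one entry of a contingency table with decomposable marginals. Their upper bound is the width one case of $\nu=\tau$, which also underlies the multiclass formula of [14]. Padmanabhan and Natarajan [10] give compact LPs for sums of binary variables on a tree.

In database theory, the minimum cover $\tau$ is the weighted *resilience* of a tree-shaped query. Flows solve it for linear queries [3]. Makhija and Gatterbauer [8] prove that the LP is exact in the tractable self-join-free cases, and round it within a factor equal to the number of atoms in general. This gives $\Gamma_k(n)\le n-1$, which is the best previous upper bound we know of for general trees. That literature fixes the query and lets the domain grow. In structured prediction the label alphabet is fixed and the tree grows.

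For $r$-partite $r$-uniform hypergraphs, Lovász [5] bounded the ratio of integral to fractional covers by $r/2$. Aharoni, Holzman and Krivelevich [1] showed that this is tight. Such a hypergraph can be encoded on a tree with a central variable that has one value per hyperedge, so the gap is linear in $n$ for unbounded alphabets. With only $k$ hyperedges, however, the ratio is at most $1+\ln k$ [6]. This encoding therefore gives no growing lower bound for fixed $k$. Our construction for large $k$ borrows from [1] the idea of graded values whose sum must exceed a threshold. The new step is to enforce this condition approximately with few values per node.

Our upper bounds use threshold rounding, as in [5] and the usual proof of integrality for minimum cuts. Their main ingredient strengthens, for finite point sets, a planar case of the complemented Brunn–Minkowski inequality (see Milman and Rotem [9]). One step in its proof groups the steps of a staircase along its convex envelope, an idea familiar from Sidney's decomposition in scheduling [12].

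## 4 Labels With Two, Three and Four Values

We first locate the alphabet size at which flows stop being useful. Full proofs of all results are in the appendix.

### 4.1 Exact and Constant Factor Bounds

**Theorem 4.1.** *For all $n\ge 2$,*

$$
\Gamma_2(n)=1,\qquad \Gamma_3(n)\le2,\qquad \Gamma_2^-(n)\le2,\qquad\Gamma_3^-(n)\le3 .
$$

*Moreover, $\Gamma_3(n)\to2$ as $n\to\infty$. For a product event $U$ of width $k$, the value $\tau(U)$ can be computed with $O(k^24^kn)$ additions and comparisons.*

For binary labels, the min–max identity of the chain thus holds on every tree, and a linear time recursion replaces the LP for $\nu(U)$. For ternary labels no exact flow bound exists in general.

The proof examines the cost of ruling out a set of values at a node. On two values this cost is submodular. On three values it becomes submodular after truncation at half the weight of an optimal cover.

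### 4.2 From a Constant Gap to a Polynomial Gap

A fourth value allows an entire subtree to be switched off. The example in the introduction can then be substituted into itself, and the losses multiply.

**Theorem 4.2.** *For $n\ge6$, both $\Gamma_4(n)$ and $\Gamma_4^-(n)$ are at least $\frac13n^{\log_4(3/2)}\ge\frac13 n^{0.29}$. There is an instance with at most $n$ variables, binary features and labels with at most four values, in which*

$$
\rho\ge1-2n^{-0.14}\qquad\text{and}\qquad\rho_{\rm flow}\le2n^{-0.14}.
$$

In this instance the marginals force the prediction to be almost certainly correct, yet every flow bound gives an almost vacuous guarantee.

## 5 The Gap for General Alphabets

Our main result gives the dependence of the exponent on $k$.

**Theorem 5.1.** *For all $k\ge2$ and $n\ge8$, each of $\Gamma=\Gamma_k(n)$ and $\Gamma=\Gamma_k^-(n)$ satisfies*

$$
\frac1{64}\,n^{1-100k^{-2/3}}\ \le\ \Gamma\ \le\ 2\,n^{1-k^{-2/3}/360}.
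$$

*In particular, the gap is $\Omega(n)$ if and only if $k=\Omega((\log n)^{3/2})$.*

### 5.1 Averaging With Few Values

In the lower bound, each node of a binary tree has a level in $\{0,\dots,m\}$ that approximates the average of its children's levels. Since only pairwise constraints are available, the value of a node must specify a level for each child. Storing all pairs would take about $m^2$ values.

We make the cost of covering quadratic in the level. A cover that treats the two children unequally, by an amount $\Delta$, then pays enough extra to absorb a rounding error of order $\Delta^2/m$. So the grid of pairs can become coarser away from the diagonal, and $O(m^{3/2})$ pairs suffice. Each layer multiplies the gap by $2-O(1/m)$, which gives the exponent $1-O(k^{-2/3})$.

### 5.2 Rounding Fractional Covers

The upper bound shows that no construction uses its values more efficiently. When two subtrees meet at a node, each value of the node defines a point $(a,b)$. Its coordinates record how much of a fractional cover that value collects in the two subtrees. To rule out all values with $a+b>t$, it suffices to use thresholds $t_1+t_2=t$ in the subtrees. Since there are only $k$ points, slightly larger and cheaper thresholds usually suffice as well.

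**Definition 2.** Let $P\subset[0,\infty)^2$ be finite. A pair $(t_1,t_2)\in[0,\infty)^2$ *serves* $t$ if every $(a,b)\in P$ with $a+b>t$ has $a>t_1$ or $b>t_2$. A *staircase* is a nonnegative, nonincreasing, right-continuous function on $[0,\infty)$ that takes finitely many values and is eventually zero.

**Lemma 5.2.** *Let $|P|\le k$ and $\alpha=1-k^{-2/3}/360$. Let $f_1,f_2$ be staircases. Suppose a measurable function $F\ge0$ satisfies $F(t)\le f_1(t_1)+f_2(t_2)$ whenever $(t_1,t_2)$ serves $t$. Then for every $\theta\in(0,1/2]$,*

$$
\int_0^\infty F\ \le\ (1-\theta)^{-\alpha}\int_0^\infty f_1+\theta^{-\alpha}\int_0^\infty f_2 .
$$

With $\alpha=1$ this follows by taking $(t_1,t_2)=((1-\theta)t,\theta t)$. The smaller exponent is what improves the linear bound on the gap to $n^\alpha$.

## 6 Discussion

The flow description of maximum probabilities extends from chains to all trees for binary labels, and survives approximately for ternary labels. With four or more values it fails by a polynomial factor, even for networks of unlimited size. The same gaps occur with and without an excluded assignment, so they are caused by the branching of the tree.

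These lower bounds concern covers and the networks of Definition 1. They do not rule out other combinatorial algorithms, such as flows with gains, with non-integer coefficients, or with the budget constraint that [14] uses for exclusion on chains. Three quantitative questions remain open: the exact exponent for $k=4$, the constant multiplying $k^{-2/3}$, and the best bounds on $\Gamma_2^-$ and $\Gamma_3^-$.

# Proofs

We begin with the standard min-sum reparameterization on a tree [13, 14], noting that it preserves integrality. Let $\boldsymbol\lambda$ be an integer vector indexed by cells, with $\lambda(\mathbf z)\ge0$ for all $\mathbf z$. Then there is an integer vector $\boldsymbol\delta\ge0$ with $\delta(\mathbf z)=\lambda(\mathbf z)$ for all $\mathbf z$.

To see this, root the tree and define, from the leaves upwards,

$$
M_j(b)=\sum_{i\text{ child of }j}M_{i\to j}(b),\qquad M_{i\to j}(b)=\min_a\{\lambda_{ij}(a,b)+M_i(a)\}.
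$$

Put $\delta_{ij}(a,b)=\lambda_{ij}(a,b)+M_i(a)-M_{i\to j}(b)\ge0$. At an assignment $\mathbf z$ these terms sum to $\lambda(\mathbf z)-M_{\rm root}(z_{\rm root})$. The value $M_{\rm root}(b)$ is a minimum of values $\lambda(\mathbf z)$, so it is nonnegative. Adding it to the corresponding cells of one edge at the root completes the construction.

## A Proof of Lemma 2.1

Fix $\boldsymbol\mu$, and assume $\Phi(\boldsymbol\mu)<\infty$. The capacity of a minimum cut is a linear form with an integer coefficient vector $\boldsymbol\lambda$, and $\boldsymbol\lambda\cdot\boldsymbol\mu=\Phi(\boldsymbol\mu)$.

Let $\boldsymbol\mu^{\mathbf z}$ be the marginals of the point mass at $\mathbf z$. The same cut bounds the flow for these marginals, so

$$
\lambda(\mathbf z)=\boldsymbol\lambda\cdot\boldsymbol\mu^{\mathbf z}\ge\Phi(\boldsymbol\mu^{\mathbf z})\ge\mathbb 1[\mathbf z\in\mathcal E].
$$

Reparameterize $\boldsymbol\lambda$ to a nonnegative integer vector $\boldsymbol\delta$. The support of $\boldsymbol\delta$ covers $\mathcal E$. Hence, for any $p\in\mathcal P(\boldsymbol\mu)$,

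$$
\tau(\mathcal E)\le\boldsymbol\delta\cdot\boldsymbol\mu=\mathbb E_p[\delta(\mathbf Z)]=\mathbb E_p[\lambda(\mathbf Z)]=\Phi(\boldsymbol\mu).
$$

For equality, take a path with one arc for each cover of $\mathcal E$, whose capacity is the weight of that cover. ∎

## B Proofs of the Lower Bounds

### B.1 From Constraints to Marginals

A *template* is a rooted tree of labels, with a set of allowed value pairs on each edge. A labeling is *consistent* if it uses only allowed pairs. We require the following.

- Every alphabet contains a symbol *off*. The all-off labeling $\mathbf y$ is consistent, and it is the only consistent labeling whose root is off.
- The set $\mathcal A$ of other consistent labelings is nonempty.
- Some node–value pairs $(i,a)$ with $a\ne\text{off}$ have a *price* $w(i,a)>0$, and each labeling in $\mathcal A$ uses a priced pair.

Let $\tau_0$ be the least total price of a set of priced pairs that hits every labeling in $\mathcal A$. Let $\nu_0$ be the fractional version: the minimum of $\sum\delta_0(i,a)w(i,a)$ over $\delta_0\ge0$ such that the pairs used by each labeling in $\mathcal A$ have total $\delta_0$ at least $1$.

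**Lemma B.1.** *Take a template with $N$ labels and alphabets of size at most $k$, and put $R=\tau_0/\nu_0$. Then $\Gamma_k(2N)\ge R$ and $\Gamma_k^-(2N)\ge R$. After one binary feature is attached to each label, there are marginals for which $\rho\ge1-R^{-1/2}$ and $\rho_{\rm flow}\le R^{-1/2}$.*

*Proof.* Let $q(i,a)$ be the fraction of labelings in $\mathcal A$ that use $(i,a)$. Discard the prices of pairs with $q(i,a)=0$, which changes neither $\tau_0$ nor $\nu_0$. Put $\epsilon=1/(|\mathcal A|\sum w)$.

Define a distribution $p_0$ as follows. Draw $\mathbf Y$ uniformly from $\mathcal A$, and then draw the features independently. If $(i,Y_i)$ is priced, set $X_i=1$ with probability $\epsilon w(i,Y_i)/q(i,Y_i)\le1$. Otherwise set $X_i=1$ always.

Let $\mathbf x=(1,\dots,1)$, $U=\{\mathbf X=\mathbf x\}$ and $\mathbf u=(\mathbf x,\mathbf y)$. For $\pi\in[0,1)$, let $\boldsymbol\mu$ be the marginals of the mixture that gives weight $\pi$ to the point $\mathbf u$ and weight $1-\pi$ to $p_0$.

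For a priced pair, the cell $\{Y_i=a,X_i=1\}$ has weight $(1-\pi)\epsilon w(i,a)$. Every other cell that meets $\{\mathbf x\}\times\mathcal A$ has weight at least $(1-\pi)/|\mathcal A|\ge(1-\pi)\epsilon\tau_0$. Therefore

$$
\tau(U)\ge\tau(U\setminus\mathbf u)\ge\tau(\{\mathbf x\}\times\mathcal A)\ge(1-\pi)\epsilon\tau_0 .
$$

Every $p\in\mathcal P(\boldsymbol\mu)$ is supported on consistent labelings, because forbidden pairs have weight zero. An optimal $\delta_0$, placed on the priced cells, fractionally covers $\{\mathbf x\}\times\mathcal A$. Thus

$$
0<\nu(U\setminus\mathbf u)\le(1-\pi)\epsilon\nu_0 ,
$$

where positivity is witnessed by the mixture itself.

The cells $\{Y_i=\text{off},X_i=0\}$ also have weight zero. So $p(\mathbf u)=p(\text{root is off})=\pi$ for every $p\in\mathcal P(\boldsymbol\mu)$, and $I=\pi$.

For $\pi=0$ we have $\nu(U)=\nu(U\setminus\mathbf u)$, and both gap bounds follow. For $\pi/(1-\pi)=\epsilon\sqrt{\tau_0\nu_0}$ we have $\nu(U\setminus\mathbf u)/I\le R^{-1/2}$ and $\tau(U\setminus\mathbf u)/I\ge R^{1/2}$. Eq. (2) and the definition of $\rho_{\rm flow}$ give the last claim. ∎

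### B.2 Theorem 4.2 and the Lower Bound in Theorem 4.1

Fix $r\ge3$. The template $H_0$ is a single label with values on and off, where on has price $1$.

The template $H_{\ell+1}$ consists of a root with values on and off, a chain $C_1,\dots,C_r$ attached to the root at $C_1$, and a copy of $H_\ell$ attached to each $C_i$. The chain labels take the values *before*, *skip*, *after* and *off*, except that $C_r$ cannot be *before*. The constraints are:

- If the root is off, so is $C_1$. If the root is on, $C_1$ is *before* or *skip*.
- The allowed pairs $(C_i,C_{i+1})$ are (off, off), (before, before), (before, skip), (skip, after) and (after, after).
- The root of the $i$th copy is on exactly when $C_i$ is *before* or *after*.

If the root is off, everything is off. If it is on, exactly one copy is off, this copy can be chosen freely, and the others are labeled independently with their roots on.

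A set of priced pairs therefore hits all of $\mathcal A$ if and only if it does so within at least two of the copies. By induction, $\tau_0(H_\ell)=2^\ell$. There are $r^\ell$ priced pairs, and every labeling in $\mathcal A$ uses $(r-1)^\ell$ of them. Taking $\delta_0=(r-1)^{-\ell}$ gives

$$
R\ge\big(2(r-1)/r\big)^\ell .
$$

**Three values.** Take $\ell=1$, and $\pi=0$ in the proof of Lemma B.1. The value off then has probability zero on the chain and occurs there in no labeling of $\mathcal A$. Deleting it leaves both estimates in that proof valid. Hence $\Gamma_3(4r+2)\ge2-2/r$.

**Four values.** Take $r=4$. The number of labels satisfies $N_0=1$ and $N_{\ell+1}=4N_\ell+5$, so $N_\ell=(8\cdot4^\ell-5)/3\le3\cdot4^\ell$. Choose $\ell$ with $6\cdot4^\ell\le n<24\cdot4^\ell$. Then

$$
R\ge(3/2)^\ell\ge(n/24)^{\log_4(3/2)}\ge\tfrac13n^{\log_4(3/2)} .
$$

In particular $R^{-1/2}\le2n^{-0.14}$, and Lemma B.1 proves Theorem 4.2. ∎

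### B.3 The Lower Bound in Theorem 5.1

For $k<36$ the claimed bound is below $1$, so assume $k\ge36$. Put $m=\lfloor(k/36)^{2/3}\rfloor$ and $\Lambda=1+1/m$.

**The alphabet.** For each power of two $g$ with $1\le g\le m$, take all pairs $(a,b)\in\{0,\dots,m\}^2$ of multiples of $g$ with $|a-b|\le5\sqrt{mg}$. Let $Q$ be the union of these sets. The set for $g$ has at most $(m/g+1)(10\sqrt{m/g}+1)\le22(m/g)^{3/2}$ elements. Summing over $g$ gives $|Q|\le35m^{3/2}\le k-1$.

Define the *level* of a pair by

$$
\operatorname{lev}(a,b)=\min\{m,\lfloor\Lambda(a+b)/2\rfloor\}.
$$

We claim that for all $s,t\in\{0,\dots,m\}$ there is $(a,b)\in Q$ with $a\le s$, $b\le t$ and

$$
(m-\operatorname{lev}(a,b))^2\le\Lambda^2\,\frac{(m-s)^2+(m-t)^2}{2}. \tag{3}
$$

Put $\Delta=|s-t|$, and let $g\ge1$ be the least power of two with $\Delta^2\le16mg$. If $g=1$, take $(a,b)=(s,t)\in Q$. Otherwise $g<\Delta^2/(8m)\le m$, and we round $s$ and $t$ down to multiples $a$ and $b$ of $g$. Then $|a-b|\le\Delta+g\le5\sqrt{mg}$, so $(a,b)\in Q$. In both cases,

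$$
\frac{a+b}2\ge\frac{s+t}2-\frac{\Delta^2}{8m}.
$$

Let $q_1$ and $q_2$ be the arithmetic and quadratic means of $m-s$ and $m-t$. Since $q_2^2-q_1^2=\Delta^2/4$ and $q_1+q_2\le2m$, we have $q_2-q_1\ge\Delta^2/(8m)$. Hence $(a+b)/2\ge m-q_2$, and

$$
\lfloor\Lambda(a+b)/2\rfloor\ge\Lambda(m-q_2)-1=m-\Lambda q_2 .
$$

So $0\le m-\operatorname{lev}(a,b)\le\Lambda q_2$, which proves Eq. (3).

**The template.** Take a complete binary tree of depth $\ell\ge1$. Every label may be off, and a child is off exactly when its parent is. The other values are as follows.

- A leaf takes a value $a\in\{0,\dots,m\}$, which is also its level. For $a\ge1$ this value has price $w(a)=(m-a+1)^2-(m-a)^2$. The value $0$ is not priced.
- An internal node takes a value $(a,b)\in Q$. Its left child must then have level at least $a$, and its right child must have level at least $b$.
- At the root, only pairs of level at least $m/2$ are allowed.

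All alphabets have size at most $k$. Giving every internal node the value $(m,m)$ and every leaf the value $m$ shows that $\mathcal A\neq\emptyset$.

**The fractional price.** The level of an internal node is at most $\Lambda$ times the average level of its children. So in each labeling in $\mathcal A$, the leaf levels sum to at least $2^\ell\Lambda^{-\ell}m/2$. In particular, the labeling uses a priced pair, and $\delta_0(i,a)=2\Lambda^\ell a/(2^\ell m)$ is feasible. Consequently,

$$
\nu_0\le\frac{2\Lambda^\ell}{m}\sum_{a=1}^m a\,w(a)=\frac{2\Lambda^\ell}{m}\sum_{t=0}^{m-1}(m-t)^2\le2\Lambda^\ell m^2 .
$$

**The integral price.** Let $C$ be a set of priced pairs that hits all of $\mathcal A$. For a node $i$, consider the consistent labelings of its subtree that are not off and avoid $C$, ignoring the restriction on the level of the root. The all-zero labeling is one of them. Let $t_i$ be the largest level of $i$ among these labelings.

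At a leaf $i$, the set $C$ contains all values above $t_i$, and these have total price $(m-t_i)^2$. At an internal node $i$ with children $i'$ and $i''$, Eq. (3) gives

$$
(m-t_i)^2\le\frac{\Lambda^2}{2}\big[(m-t_{i'})^2+(m-t_{i''})^2\big].
$$

Thus $(m-t_{\rm root})^2\le(\Lambda^2/2)^\ell w(C)$. Since $C$ hits all of $\mathcal A$, we have $t_{\rm root}<m/2$. It follows that $\tau_0\ge2^\ell\Lambda^{-2\ell}m^2/4$, and

$$
R\ge2^\ell\Lambda^{-3\ell}/8 .
$$

Choose $\ell$ with $2^{\ell+2}\le n<2^{\ell+3}$, so that the template has fewer than $n/2$ labels. Since $m\ge\frac12(k/36)^{2/3}$,

$$
\Lambda^{3\ell}\le e^{3\ell/m}\le n^{3/(m\ln2)}\le n^{100k^{-2/3}} .
$$

Therefore $R\ge n^{1-100k^{-2/3}}/64$, and Lemma B.1 completes the proof. ∎

## C Notation for the Upper Bounds

Fix $U=\prod_iD_i$ of width at most $k$. From now on, all assignments take their values in the sets $D_i$. We round a fractional cover $\boldsymbol\delta$ of an event $\mathcal E$ in two cases.

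- In the *plain case*, $\mathcal E=U$.
- In the *excluded case*, $\mathcal E=U\setminus\mathbf u$, and $\delta(c)=0$ for every cell containing $\mathbf u$.

**Lemma C.1.** *Suppose that $\tau(\mathcal E)\le K_1\,\boldsymbol\delta\cdot\boldsymbol\mu$ always holds in the plain case, and $\tau(\mathcal E)\le K_2\,\boldsymbol\delta\cdot\boldsymbol\mu$ always holds in the excluded case, where $K_1,K_2>0$. Then $\tau(U)\le K_1\nu(U)$ and $\tau(U\setminus\mathbf u)\le(K_1+K_2)\nu(U\setminus\mathbf u)$.*

*Proof.* The first claim follows from Eq. (1). For the second, let $\boldsymbol\delta$ be an optimal fractional cover of $U\setminus\mathbf u$, and put $\omega=K_1/(K_1+K_2)$.

If $\delta(\mathbf u)\ge\omega$, then $\boldsymbol\delta/\omega$ fractionally covers $U$, and we apply the plain case. Otherwise, set $\boldsymbol\delta$ to zero on the cells containing $\mathbf u$. Each $\delta(\mathbf z)$ drops by less than $\omega$, so after dividing by $1-\omega$ we can apply the excluded case. Finally, $K_1/\omega=K_2/(1-\omega)=K_1+K_2$. ∎

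Root $G$. A *branch* $B$ with *top* $j$ consists of $j$ and the full subtrees of some of its children. Write $|B|$ for its number of edges. The whole tree is built from its leaves by two operations.

- An *extension* adds to the full subtree of a node the edge to its parent.
- A *merge* joins two edge-disjoint branches with the same top, each having at least one edge.

Let $W_B=\sum\delta(c)\mu(c)$, summed over the cells of the edges of $B$. For $a\in D_j$, define

$$
d_B(a)=\min\Big\{1,\ \min_{\mathbf z:\,z_j=a}\delta_B(\mathbf z)\Big\},\qquad L_B(t)=\{a\in D_j:d_B(a)>t\}\quad(t\ge0).
$$

Here $\mathbf z$ ranges over assignments of $B$, and $\delta_B$ sums only over cells of $B$.

In the plain case, all values in $D_j$ are *active* and no assignment is *mandatory*. In the excluded case, the active values are $D_j\setminus\{u_j\}$, and an assignment $\mathbf z$ of $B$ is mandatory if $z_j=u_j$ and $\mathbf z\ne\mathbf u|_B$. In that case $d_B(u_j)=0$. So in both cases $L_B(t)$ contains only active values.

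For a set $S$ of active values, let $\kappa_B(S)$ be the least weight of a set of cells of $B$ that covers all mandatory assignments and all assignments with $z_j\in S$. This function is monotone, and it is finite when $|B|\ge1$. Put

$$
J_B=\int_0^1\kappa_B(L_B(t))\,dt .
$$

For a single node, $J_B=0$. For the whole tree, every active value has $d_G(a)=1$, so

$$
J_G=\tau(\mathcal E),\qquad W_G=\boldsymbol\delta\cdot\boldsymbol\mu . \tag{4}
$$

If $B$ is the merge of $B_1$ and $B_2$, then

$$
d_B=\min\{1,d_{B_1}+d_{B_2}\},\qquad \kappa_B(S)\le\kappa_{B_1}(S_1)+\kappa_{B_2}(S_2)\ \text{ whenever }S\subseteq S_1\cup S_2 . \tag{5}
$$

The inequality uses the fact that a mandatory assignment of $B$ restricts to a mandatory assignment of $B_1$ or of $B_2$. Extensions are handled by the next lemma.

**Lemma C.2.** *If $B^+$ extends $B$, there is a function $\chi\ge0$ with $\int_0^1\chi\le W_{B^+}-W_B$ and*

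$$
\kappa_{B^+}(L_{B^+}(t))\le\kappa_B(L_B(t))+\chi(t)\qquad(0\le t<1).
$$

*In particular, $J_{B^+}\le J_B+W_{B^+}-W_B$.*

*Proof.* Let $i$ and $j$ be the tops of $B$ and $B^+$. Start with an optimal set of cells for $\kappa_B(L_B(t))$. Add each cell $c=\{Z_i=a,Z_j=b\}$ for which

$$
d_B(a)\le t<d_B(a)+\delta(c).
$$

Let $\chi(t)$ be the added weight. A cell $c$ is added on an interval of length at most $\delta(c)$, which gives the bound on $\int\chi$.

Suppose an assignment $\mathbf z$ of $B^+$ must be covered and is missed by the initial set. Put $a=z_i$ and $b=z_j$, and let $c$ be their cell. Then $d_B(a)\le t<1$, and $\mathbf z|_B$ is not mandatory. There are two possibilities.

- If $b\in L_{B^+}(t)$, then $t<d_{B^+}(b)\le d_B(a)+\delta(c)$.
- If $\mathbf z$ is mandatory, then $b=u_j$ and $\mathbf z|_B\ne\mathbf u|_B$, which forces $a\ne u_i$. Take an assignment of $B$ attaining $d_B(a)$ and extend it by $\mathbf u$ outside $B$. The result lies in $\mathcal E$ and has $\delta$-value $d_B(a)+\delta(c)$. This is at least $1>t$.

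Either way, $c$ was added. ∎

## D The Upper Bounds and the Algorithm in Theorem 4.1

For a monotone set function $\phi$ with $\phi(\emptyset)=0$ and a vector $d\ge0$, write

$$
\phi[d]=\int_0^\infty\phi(\{a:d(a)>t\})\,dt .
$$

This is the Lovász extension of $\phi$. If $\phi$ is submodular, then $\phi[d+d']\le\phi[d]+\phi[d']$ [7]. When discussing a merge, we abbreviate the subscripts $B_1,B_2$ to $1,2$.

### D.1 At Most Two Active Values

We show that $J_B\le J_1+J_2$ at every merge. Put $e_i=\kappa_i(\emptyset)$ and $\phi_i=\kappa_i-e_i$, so that $J_i=e_i+\phi_i[d_i]$. Define

$$
\phi(S)=\min_{S\subseteq S_1\cup S_2}\{\phi_1(S_1)+\phi_2(S_2)\}.
$$

This function is monotone, vanishes on $\emptyset$, and is at most $\min\{\phi_1,\phi_2\}$. By Eq. (5), $J_B\le e_1+e_2+\phi[d_1+d_2]$.

If $d_1$ and $d_2$ are sorted by a common ordering of the active values, then

$$
\phi[d_1+d_2]=\phi[d_1]+\phi[d_2]\le\phi_1[d_1]+\phi_2[d_2].
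$$

Otherwise, name the branches and the two values so that $d_1=(a+s,a)$ and $d_2=(b,b+t)$ with $s\ge t>0$. Then

$$
\begin{aligned}
\phi[d_1+d_2]&=(a+b+t)\,\phi(\{1,2\})+(s-t)\,\phi(\{1\})\\
&\le a\,\phi_1(\{1,2\})+b\,\phi_2(\{1,2\})+t\big(\phi_1(\{1\})+\phi_2(\{2\})\big)+(s-t)\,\phi_1(\{1\})\\
&=\phi_1[d_1]+\phi_2[d_2].
\end{aligned}
$$

Together with Lemma C.2, induction gives $J_B\le W_B$. By Eq. (4), we may take $K_1=1$ when $k\le2$, and $K_2=1$ when $k\le3$.

### D.2 Three Values in the Plain Case

Write $\tau=\tau(U)$ and $\psi_B=\min\{\kappa_B,\tau/2\}$. We prove by induction that $\psi_B[d_B]\le W_B$. This holds for a single node. The pointwise inequality in Lemma C.2 survives truncation at $\tau/2$, which handles extensions.

For a merge, we first check that $\psi_B$ is submodular. It is monotone and subadditive, and it vanishes on $\emptyset$. This gives the submodular inequality for nested sets and for disjoint sets. The only remaining case is that of distinct two-element subsets $S,T$ of a three-element set $D_j$. A set of cells that covers all assignments of $B$ also covers $U$, so

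$$
\kappa_B(S)+\kappa_B(T)\ge\kappa_B(D_j)\ge\tau .
$$

We may therefore assume that $\psi_B(S)=\tau/2=\psi_B(S\cup T)$. Adding $\psi_B(T)\ge\psi_B(S\cap T)$ proves submodularity.

Since $\psi_B\le\min\{\psi_1,\psi_2\}$, we obtain

$$
\psi_B[d_B]\le\psi_B[d_1+d_2]\le\psi_1[d_1]+\psi_2[d_2]\le W_B .
$$

For the whole tree, $\psi_G[d_G]=\tau/2$. So we may take $K_1=2$ when $k=3$. Lemma C.1 now gives all four upper bounds of the theorem. The limit of $\Gamma_3(n)$ follows from Appendix B.2.

### D.3 Computing the Cover

In the plain case, a single node has $\kappa(\emptyset)=0$ and $\kappa(S)=\infty$ for $S\ne\emptyset$. Extensions and merges satisfy, respectively,

$$
\kappa_{B^+}(S)=\min_{T\subseteq D_i}\Big\{\kappa_B(T)+\sum_{a\in D_i\setminus T,\ b\in S}\mu_{ij}(a,b)\Big\},\qquad
\kappa_B(S)=\min_{T\subseteq S}\{\kappa_1(T)+\kappa_2(S\setminus T)\}.
$$

Each choice of $T$ gives a valid cover. Conversely, given a cover for an extension, let $T$ be the values of $i$ all of whose assignments are covered within $B$. The cover must contain every cell in the displayed sum. Given a cover for a merge, let $T$ be the values in $S$ all of whose assignments are covered within $B_1$. The remaining values in $S$ must be fully covered within $B_2$.

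There are $O(n)$ steps, each using $O(k^24^k)$ operations, and $\tau(U)=\kappa_G(D_{\rm root})$. ∎

## E The Upper Bound in Theorem 5.1

Assume Lemma 5.2 for now. We show by induction that, in both the plain and the excluded case,

$$
J_B\le|B|^\alpha W_B .
$$

Single nodes are immediate, and extensions follow from Lemma C.2.

Consider a merge with $|B_2|\le|B_1|$. Put $e_i=\kappa_i(\emptyset)$ and

$$
f_i(t)=\kappa_i(L_i(t))-e_i,\qquad F(t)=\max\{0,\ \kappa_B(L_B(t))-e_1-e_2\}.
$$

The functions $f_i$ are staircases, with $\int f_i=J_i-e_i$. Let $P=\{(d_1(a),d_2(a)):a\in D_j\}$. If $(t_1,t_2)$ serves $t$, then $L_B(t)\subseteq L_1(t_1)\cup L_2(t_2)$, so Eq. (5) gives $F(t)\le f_1(t_1)+f_2(t_2)$.

Apply Lemma 5.2 with $\theta=|B_2|/|B|$. Both of its coefficients are at least $1$, so

$$
J_B\le e_1+e_2+\int F\le\Big(\frac{|B|}{|B_1|}\Big)^\alpha J_1+\Big(\frac{|B|}{|B_2|}\Big)^\alpha J_2\le|B|^\alpha W_B .
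$$

By Eq. (4) we may take $K_1=K_2=n^\alpha$, and Lemma C.1 finishes the proof. ∎

### E.1 Proof of Lemma 5.2

Write $A_i=\int_0^\infty f_i$. We use three choices of thresholds. The first handles very small $\theta$. The second gains when $f_2$ is far from convex, and the third gains when it is close to convex.

**First choice.** If no point of $P$ has first coordinate at most $t$, then $(t,t_2)$ serves $t$ for every $t_2$, and so $F(t)\le f_1(t)$. Otherwise, let $a^*$ be the largest such coordinate. Then $(t,t-a^*)$ serves $t$. In both cases,

$$
F(t)\le f_1(t)+\sum_{(a,b)\in P:\ a\le t}f_2(t-a).
$$

Integrating gives

$$
\int F\le A_1+kA_2 . \tag{6}
$$

For the other two choices, fix $\sigma\in[1,3k]$. Let $\hat f$ be the greatest convex function below $f_2$, and put $D=\int(f_2-\hat f)\ge0$. The epigraph of $f_2$ is a finite union of closed quadrants. Hence $\hat f$ is nonnegative, nonincreasing and piecewise linear. Its breakpoints $0=v_0<\dots<v_M$ satisfy $\hat f(v_j)=f_2(v_j)$ and $f_2(v_M)=0$.

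**Second choice.** Draw $\zeta$ uniformly from $[0,1]$. Put $s_0=0$ and $s_j=\sigma(v_{j-1}+\zeta(v_j-v_{j-1}))$ for $1\le j\le M$. Consider the monotone, axis-parallel path

$$
(0,0)\to(s_1,v_0)\to(s_1,v_1)\to(s_2,v_1)\to\dots\to(s_M,v_M)\to(\infty,v_M).
$$

Each point $(t_1,t_2)$ on the path serves $t=t_1+t_2$. Integrate $(f_1(t_1)+f_2(t_2))(dt_1+dt_2)$ along the path, and sum the term $\int f_2(t_2)\,dt_1$ by parts. This gives

$$
\int F\le A_1+A_2+\sum_{j=1}^Mf_1(s_j)(v_j-v_{j-1})+\sum_{j=1}^Ms_j\big(f_2(v_{j-1})-f_2(v_j)\big).
$$

The expectation of the first sum is $\int_0^{v_M}f_1(\sigma v)\,dv\le A_1/\sigma$. The expectation of the second is

$$
\sigma\int_0^\infty v\,|\hat f'(v)|\,dv=\sigma\int_0^\infty\hat f=\sigma(A_2-D).
$$

Since $\sigma\ge(1+\sigma)/2$, we conclude that

$$
\int F\le(1+1/\sigma)A_1+(1+\sigma)\,(A_2-D/2). \tag{7}
$$

**Third choice.** Put $\eta=\frac16(\sigma/k)^{1/3}<\frac14$ and $h=4\eta^2$. Draw $\xi$ uniformly from $[\sigma/(1+\eta),\ \sigma/(1-\eta)]$. This interval has length at least $2\eta\sigma$, and

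$$
\mathbb E[1/\xi]\le1/\sigma,\qquad \mathbb E[1+\xi]\le\frac{1+\sigma}{1-\eta^2},\qquad 1+\xi\le2(1+\sigma).
$$

The first inequality bounds the mean of a convex function by the average of its values at the endpoints.

Write $t=(1+\xi)v$ with $v>0$. The pair $(\xi v,v)$ always serves $t$. We use the cheaper pair $(\xi v,(1+h)v)$ whenever it also serves $t$. If it does not, some $(a,b)\in P$ satisfies

$$
a\le\xi v,\qquad b\le(1+h)v,\qquad a+b>(1+\xi)v .
$$

These inequalities imply $b/(1+h)\le v<b$ and $a/v\le\xi<a/v+h$. For fixed $v$, the probability $\beta(v)$ that the cheaper pair fails therefore satisfies

$$
\beta(v)\le\frac{h}{2\eta\sigma}\ \big|\{(a,b)\in P:\ b/(1+h)\le v<b\}\big| . \tag{8}
$$

Integrating over $t$ and taking expectations gives

$$
\int F\le(1+1/\sigma)A_1+(1+\sigma)\Big[\frac{A_2}{(1-\eta^2)(1+h)}+2T\Big], \tag{9}
$$

where

$$
T=\int_0^\infty\beta(v)\,\big(f_2(v)-f_2((1+h)v)\big)\,dv .
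$$

To bound $T$, let $\hat f'$ denote the right derivative. The function $\hat f$ lies above its tangent at $v$. This gives both $\hat f(v)-\hat f((1+h)v)\le hv|\hat f'(v)|$ and $A_2\ge\int_0^v\hat f\ge v^2|\hat f'(v)|/2$. Since $f_2\ge\hat f$, it follows that

$$
f_2(v)-f_2((1+h)v)\le\big(f_2(v)-\hat f(v)\big)+\frac{2hA_2}{v}.
$$

Use $\beta\le1$ on the first term and Eq. (8) on the second:

$$
T\le D+\frac{h}{2\eta\sigma}\cdot k\cdot2hA_2\ln(1+h)\le D+\frac{kh^3}{\eta\sigma}A_2 .
$$

Our parameters give $2kh^3/(\eta\sigma)=\frac{128}{216}\eta^2\le\eta^2$. Also, since $\eta^2<1/10$,

$$
(1-2\eta^2)(1-\eta^2)(1+4\eta^2)=1+\eta^2-10\eta^4+8\eta^6\ge1 .
$$

So the first term in the bracket of Eq. (9) is at most $(1-2\eta^2)A_2$, and

$$
\int F\le(1+1/\sigma)A_1+(1+\sigma)\big((1-\eta^2)A_2+2D\big). \tag{10}
$$

**Concluding the proof.** Add $4/5$ of Eq. (7) to $1/5$ of Eq. (10). The terms containing $D$ cancel. With $\gamma=1-\alpha=k^{-2/3}/360$ we have $\eta^2/5=2\gamma\sigma^{2/3}$, so

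$$
\int F\le(1+1/\sigma)A_1+(1+\sigma)(1-2\gamma\sigma^{2/3})A_2\qquad(1\le\sigma\le3k). \tag{11}
$$

If $\theta^{-\alpha}\ge k$, the lemma follows from Eq. (6). Otherwise, define $\sigma$ by $1+\sigma=1/(\alpha\theta)$. Then $\sigma\ge1$ because $\theta\le1/2$. Since $\gamma\ln k\le1/360$, we also have $\sigma<k^{1/\alpha}/\alpha=ke^{\gamma\ln k/\alpha}/\alpha\le3k$. So Eq. (11) applies, and it remains to bound its two coefficients.

By Bernoulli's inequality, the first coefficient satisfies

$$
1+1/\sigma=\frac1{1-\alpha\theta}\le(1-\theta)^{-\alpha}.
$$

For the second, note that $1/\theta\le1+\sigma\le2\sigma$ and $\ln\sigma\le\frac32(\sigma^{2/3}-1)$. These give $1+\ln(1/\theta)\le2\sigma^{2/3}$. Hence

$$
\alpha\theta^{\gamma}\ge\alpha\big(1-\gamma\ln(1/\theta)\big)\ge1-\gamma\big(1+\ln(1/\theta)\big)\ge1-2\gamma\sigma^{2/3}.
$$

The second coefficient is therefore at most $\alpha\theta^\gamma/(\alpha\theta)=\theta^{-\alpha}$. ∎
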